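# Average Linkage in General Metric Spaces at the Approximation Factor of the Hash Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a metric space has locality sensitive hash families with approximation factor $\gamma$ and exponent $\rho$. Single linkage can then be approximated within essentially $\gamma$ in time about $n^{1+\rho}$. For average linkage, Moseley, Vassilvitskii and Wang obtained essentially $5\gamma+4$.

We obtain ratio $\gamma+\epsilon$ for average linkage in time about $n^{1+\rho+\epsilon}$, for every such metric and every constant $\epsilon>0$. In this generality no subquadratic algorithm has ratio below $\gamma$. We also study black-box near neighbor queries: near-linearly many give ratio $\gamma+4+\epsilon$, while any ratio below $\gamma+1$ requires quadratically many.

## 1 Introduction

Average linkage builds a hierarchy on $n$ points by repeatedly joining the two clusters whose points are closest on average. An exact implementation in a general metric reads quadratically many distances. It is therefore natural to allow each merge to be within a factor $c$ of the best one, and to look for merges with approximate nearest neighbor (ANN) search.

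Moseley, Vassilvitskii and Wang [11] did this for every metric with locality sensitive hashing (LSH). If the hash families have factor $\gamma$ and exponent $\rho$, their Theorem 8 gives ratio $(5\gamma+4)(1+O(\epsilon))$ in time $\tilde O(n^\rho H(n)\log\Delta)$. Here $H(n)$ is the cost of one hash function and $\Delta$ is the aspect ratio. To our knowledge this is the best published guarantee for general metrics. It is never below $9$, however good the hash family is.

Their algorithm replaces each cluster by one point. Using more points does not immediately remove the loss. Two clusters can be far apart on average and still contain many close pairs, and each such pair is a legal answer to a near neighbor query.

We show that the loss can be removed by working with the hash functions directly. As far as collision probabilities can tell, every cluster consists of a constant number of homogeneous parts. A small average distance is then certified by a constant number of near neighbor conditions between parts. We search for all of these conditions together, with the exponent of a single one.

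**Related Work** Abboud, Cohen-Addad and Houdrouge [1] gave a subquadratic algorithm for average linkage in $\ell_1$. There a sum of distances is again a distance, between concatenated vectors, and general metrics have no such property. Lavastida et al. [10] embed Euclidean clusters as points in a space of slightly higher dimension. Our geometric thresholds, lazy updates, and summaries by sampled points and a deviation term follow [1, 11]. Bateni et al. [4] pointed out that clustering algorithms query their data structures adaptively. Like them, we handle this by a union bound over all queries together with the logarithmic method [5].

LSH is due to Indyk and Motwani [8]. Kaplan and Tenenbaum [9] search with a set-valued query by hashing a random member of it. Indyk [7] solved near neighbor search in a maximum of several metrics, with an approximation factor that grows as $\log\log n$. To avoid such a loss we adapt the decomposition of Andoni and Razenshteyn [3] into dense caps and a pseudo-random remainder. Our partition of a cluster uses the energy increment argument behind weak regularity [6]. Andoni et al. [2] prove black-box lower bounds for spanners by hiding a short edge behind legal approximate answers, and our lower bound hides a pair of clusters in the same way.

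**Our Contributions**

- For any metric with LSH, we achieve ratio $\gamma+\epsilon$ in time $O((n^{1+\rho+\epsilon}+H(n)\log n)\log\Delta)$ (Theorem 11). The ratio is optimal (Proposition 12).
- With black-box ANN queries alone, we achieve ratio $\gamma+4+\epsilon$ in the running time of [11], up to logarithmic factors (Theorem 6).
- We show that a black-box algorithm with any fixed ratio below $\gamma+1$ needs $\Omega(n^2)$ queries (Theorem 13).

## 2 Preliminaries

**Agglomerative hierarchical clustering.** Let $(S,d)$ be a metric on $n$ points whose nonzero distances lie in $[1,\Delta]$, with $\Delta\ge2$. Evaluating a distance takes unit time. We assume $\log\Delta\le n$, since otherwise the exact quadratic algorithm meets our bounds.

For nonempty multisets $A,B$, let $\mathrm{avg}(A,B)$ be the mean of $d(a,b)$ over $a\in A$ and $b\in B$. Averaging the triangle inequality gives $\mathrm{avg}(A,B)\le\mathrm{avg}(A,C)+\mathrm{avg}(C,B)$. In particular $\mathrm{avg}(A,A)\le2\,\mathrm{avg}(A,B)$.

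An algorithm has **ratio** $c$ if it starts from singletons and makes $n-1$ merges, each at average distance at most $c$ times the current minimum over pairs of distinct clusters. This minimum never decreases, because $\mathrm{avg}(A,B\cup C)$ is a convex combination of $\mathrm{avg}(A,B)$ and $\mathrm{avg}(A,C)$.

**Approximate nearest neighbors.**

**Definition 1.** *A random function $h$ on $S$ is $(r,\gamma r,p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]$ is at least $p_1$ whenever $d(x,y)\le r$, and at most $p_2$ whenever $d(x,y)>\gamma r$.*

Fix constants $\gamma\ge1$ and $0<p_2<p_1\le1$, and put $\rho=\ln(1/p_1)/\ln(1/p_2)$. We say that $S$ *has LSH* if, for every $r>0$, we can draw such a function and evaluate it on all of $S$ in time $H(n)\ge n$. As observed in [11], this covers proxy metrics. If $d/\beta\le d'\le d$ and $d'$ has LSH with factor $\gamma'$, then $d$ has LSH with factor $\beta\gamma'$.

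**Definition 2.** *An $(r,\gamma)$-NN structure maintains $P\subseteq S$ under insertions and deletions. A query $q\notin P$ returns either a point of $P$ within $\gamma r$ of $q$, or nothing. It may return nothing only if no point of $P$ is within $r$ of $q$.*

LSH gives such a structure with setup time $\tilde O(n^\rho H(n))$ and operation time $\tilde O(n^\rho)$. Take $O(\log n)$ independent copies of the structure of [8], and let a query abandon a copy after meeting $O(n^\rho)$ points farther than $\gamma r$. With high probability, each pair $q,p$ within distance $r$ collides in some copy in which $q$ has fewer far collisions than this in all of $S$. That event does not depend on the operations, so they may be adaptive.

Throughout, $\epsilon\le1/2$ is a constant with $1/\epsilon$ an integer. Hidden constants depend on $\epsilon,\gamma,p_1,p_2$. "With high probability" means with failure probability at most $n^{-a}$, for any desired constant $a$.

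## 3 Warm-up: Using Black-Box ANNs to Approximate Average Linkage

We first reduce clustering to a search problem on sets, and then shrink every set to logarithmic size. Both steps are used again in Section 4. Their proofs are in Section A of the Supplementary Material.

**Definition 3.** *A cluster index with scale $\delta$ and ratio $c\ge1$ stores disjoint subsets of $S$ under* Insert *and* Delete. *For a set $A$ disjoint from them,* Find$(A)$ *returns either a stored $B$ with $\mathrm{avg}(A,B)\le c\delta$, or nothing. It may return nothing only if every stored $B$ has $\mathrm{avg}(A,B)>\delta$.*

Algorithm 1 represents each cluster $C$ by a *core* $K(C)\subseteq C$, which is replaced only when the cluster has outgrown it. Put $\eta=\epsilon/(4c)$.

**Algorithm 1 (Main Algorithm).** Start from singletons. For $\delta=1,1+\epsilon,(1+\epsilon)^2,\dots$, run the following phase, stopping when one cluster remains.

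1. Create an empty index with scale $\delta$. Set $K(C)=C$ for every cluster, and put all clusters in a queue.
2. While the queue is nonempty, remove a cluster $A$ and call Find$(K(A))$.
   - If nothing is returned, call Insert$(K(A))$.
   - If $K(B)$ is returned, delete it and merge $A$ and $B$ into $C$. Let $K$ be the larger of $K(A)$ and $K(B)$. Set $K(C)=K$ if $|C|<(1+\eta)|K|$, and $K(C)=C$ otherwise. Put $C$ in the queue.

**Lemma 4.** *Given indexes of constant ratio $c$, Algorithm 1 has ratio $(c+\epsilon)\frac{1+\epsilon}{1-\epsilon}$ and runs $O(\log\Delta)$ phases. Each phase makes $O(n)$ index operations and creates $O(n)$ cores, of total size $O(n\log n)$.*

It remains to build an index. In doing so we rescale distances so that $\delta=1$.

**Construction of Sketches** Put $R=100/\epsilon$. When a core $K$ is created, we sketch it with fresh randomness.

1. Among $\Theta(\log n)$ random points of $K$, let the center $z$ be the one minimizing $\mathrm{avg}(z,K)$.
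2. Call $x\in K$ an *outlier* if $d(x,z)>R$. Let $\hat K$ be the multiset obtained by replacing every outlier with $z$.
3. Let $t_0(K)=\frac1{|K|}\sum_{x\text{ outlier}}d(x,z)$, and round it up to a multiple $t(K)$ of $\epsilon$.
4. Let $\tilde K$ be a list of $m=\Theta(\log n)$ independent uniform samples from $\hat K$.

This takes time $O(|K|\log n)$, and $\tilde K$ has diameter at most $2R$. Define
$$\mathrm{est}(A,B)=\mathrm{avg}(\tilde A,\tilde B)+t(A)+t(B).$$

**Lemma 5.** *With high probability, all cores $A,B$ of a phase satisfy the following.*

1. $\mathrm{avg}(A,B)\le\mathrm{est}(A,B)+2\epsilon$.
2. *If $\mathrm{avg}(A,B)\le1$, then $\mathrm{est}(A,B)\le1+5\epsilon$.*

**Theorem 6.** *With high probability, ratio $\gamma+4+\epsilon$ can be achieved using $O(n\log n\log\Delta)$ operations on $O(\log\Delta)$ structures as in Definition 2, and $O(n\log^2n\log\Delta)$ further time. If $S$ has LSH, the total time is $\tilde O(n^\rho H(n)\log\Delta)$.*

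*Proof.* For $a\in\tilde A$, let $w(a)$ be $\mathrm{avg}(a,\tilde A)+t(A)$ rounded up to a multiple of $\epsilon$. Put $c_0=(\gamma+4)(1+5\epsilon)+3\epsilon$.

For all nonnegative multiples $u,v$ of $\epsilon$ with $u+v<c_0$, keep an NN structure $\mathcal D_{u,v}$ of radius $(c_0-u-v)/\gamma$. It holds the sample points $b$ of stored cores that have $w(b)=v$. Find$(A)$ queries each $a\in\tilde A$ in every $\mathcal D_{w(a),v}$, and returns the core containing any point found. Each index operation thus makes $O(\log n)$ NN operations.

If $a$ finds $b\in\tilde B$, then $\mathrm{est}(A,B)\le w(a)+d(a,b)+w(b)\le c_0$. Hence $\mathrm{avg}(A,B)\le c_0+2\epsilon$.

Conversely, suppose a stored $B$ has $\mathrm{avg}(A,B)\le1$. Both $\mathrm{avg}(\tilde A,\tilde A)$ and $\mathrm{avg}(\tilde B,\tilde B)$ are at most $2\,\mathrm{avg}(\tilde A,\tilde B)$. So the mean of $\gamma d(a,b)+w(a)+w(b)$ over $\tilde A\times\tilde B$ is at most
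$$(\gamma+4)\,\mathrm{est}(A,B)+2\epsilon<c_0.$$
Some pair $a,b$ is therefore within the radius of $\mathcal D_{w(a),w(b)}$, and that query returns a point.

The index has ratio $c_0+2\epsilon=\gamma+4+O(\gamma\epsilon)$. Apply Lemma 4 and rescale $\epsilon$. □

## 4 Average Linkage

We now assume that $S$ has LSH and build an index of ratio $\gamma(1+10\epsilon)$, again with $\delta=1$.

**Algorithmic Structure** Hashing a random point from each of two clusters reveals only their mean collision probability. To bound an average distance we need to know how many pairs of points are close, at each of several radii. We proceed in three steps.

1. We split every sample into constantly many parts, so that almost every pair of points collides about as often as their parts do.
2. We show that a pair of cores is close if one can assign radii of small mean to its pairs of parts, so that each pair of parts collides often at its radius.
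3. We try all assignments of radii. For each one, a data structure looks for a core that meets all of the collision conditions.

**Construction of Regular Parts** Let $r^*=4R+4$ and $\mathcal R=\{\epsilon,2\epsilon,\dots,r^*\}$. Choose a constant $\tau>0$ so small that $q_1=p_1-2\tau$ and $q_2=p_2+2\tau$ satisfy $q_2<q_1$ and $\ln q_1/\ln q_2\le\rho+\epsilon/3$.

For each $r\in\mathcal R$, draw $L=\Theta(\log n)$ independent hash functions of radius $r$, and rename their values to lie in $[n]$. Each point $x$ gets a string $h_r(x)\in[n]^L$.

A *bag* is a nonempty list of at most $m$ strings from $[n]^L$. For bags $U,V$, let $\mathrm{sim}(U,V)$ be the probability that a random string of $U$ and an independent random string of $V$ agree at a random position. For points or lists of points, $\mathrm{sim}_r$ denotes this quantity for their strings under $h_r$. By Hoeffding's inequality, with high probability all $x,y\in S$ and $r\in\mathcal R$ satisfy
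$$d(x,y)\le r\ \Rightarrow\ \mathrm{sim}_r(x,y)\ge p_1-\tau,\qquad d(x,y)>\gamma r\ \Rightarrow\ \mathrm{sim}_r(x,y)\le p_2+\tau.\tag{1}$$

Similarity is an inner product. Map a string $u$ to the unit vector $\psi(u)\in\mathbb R^{[L]\times[n]}$ with entry $L^{-1/2}$ at each coordinate $(\ell,u_\ell)$, and map a bag to the mean of its vectors. Then $\mathrm{sim}(U,V)=\langle\psi(U),\psi(V)\rangle$ and $\|\psi(U)\|\le1$. These vectors have $O(\log^2n)$ nonzero entries and are stored sparsely.

**Lemma 7.** *Let $x_1,\dots,x_m$ have norm at most $1$, and let $\lambda>0$ be a constant. With $\mathrm{poly}(m)$ vector operations we can partition $[m]$ into at most $2^{4/\lambda^4}$ parts so that, writing $\bar x_i$ for the mean vector of the part containing $i$,*
$$\mathbb E_i\,|\langle x_i-\bar x_i,v\rangle|\le\lambda\|v\|\quad\text{for every vector }v.$$

*Proof.* Start with one part, and write $y_i=x_i-\bar x_i$, so $\|y_i\|\le2$. While some $j$ has $\mathbb E_i|\langle y_i,y_j\rangle|>\lambda^2$, split every part according to whether $\langle y_i,y_j\rangle\ge0$.

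Let $\bar x'_i$ be the means after such a split. On a new part, $\bar x'_i-\bar x_i$ is the mean of the $y_i$, and $\langle y_i,y_j\rangle$ has constant sign. Thus
$$\mathbb E_i|\langle\bar x'_i-\bar x_i,y_j\rangle|=\mathbb E_i|\langle y_i,y_j\rangle|>\lambda^2.$$
The potential $\mathbb E_i\|\bar x_i\|^2\in[0,1]$ therefore grows by $\mathbb E_i\|\bar x'_i-\bar x_i\|^2>\lambda^4/4$. So there are at most $4/\lambda^4$ rounds.

At the end, given $v$, let $s_i$ be the sign of $\langle y_i,v\rangle$. Then $\mathbb E_i|\langle y_i,v\rangle|=\langle\mathbb E_is_iy_i,v\rangle$, and $\|\mathbb E_is_iy_i\|^2\le\mathbb E_{i,j}|\langle y_i,y_j\rangle|\le\lambda^2$. □

Put $\zeta=\epsilon/(2r^*)$, $\lambda=\zeta\tau/(2|\mathcal R|^{3/2})$ and $k=\lceil2^{4/\lambda^4}\rceil$. For each core $A$, apply Lemma 7 to the unit vectors $|\mathcal R|^{-1/2}(\psi(h_r(a)))_{r\in\mathcal R}$ with $a\in\tilde A$. This gives parts $A_i$ of $\tilde A$ with weights $w_i(A)=|A_i|/m$. We pad the list to exactly $k$ parts by repeating $A_1$ with weight $0$.

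Consider $(a,b)\in\tilde A\times\tilde B$, lying in parts $A_i$ and $B_j$. Call it *regular* if $|\mathrm{sim}_r(a,b)-\mathrm{sim}_r(A_i,B_j)|\le\tau$ for all $r\in\mathcal R$. Each core is partitioned on its own, yet the partitions work for every pair of cores.

**Corollary 8.** *For any cores $A,B$, at most a $\zeta$ fraction of $\tilde A\times\tilde B$ is not regular.*

*Proof.* Fix $r$ and a bag $V$. Apply Lemma 7 with $v$ equal to $|\mathcal R|^{1/2}\psi(V)$ in block $r$ and zero elsewhere. It shows that replacing a random $a\in\tilde A$ by its part changes its similarity to $V$ by at most $\lambda|\mathcal R|^{1/2}$ in expected absolute value. Use this to replace $a$ by its part, and then likewise $b$. We get
$$\mathbb E_{a,b}\,|\mathrm{sim}_r(a,b)-\mathrm{sim}_r(A_i,B_j)|\le2\lambda|\mathcal R|^{1/2}.$$
Markov's inequality and a union bound over $r$ give the fraction $2\lambda|\mathcal R|^{3/2}/\tau=\zeta$. □

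A *pattern* is a matrix $\pi\in\mathcal R^{k\times k}$. It is *affordable* for $(A,B)$ if
$$\sum_{i,j}w_i(A)w_j(B)\pi_{ij}+t(A)+t(B)\le1+7\epsilon.$$

**Lemma 9.** *Assume (1) and the conclusions of Lemma 5.*

1. *If $\mathrm{avg}(A,B)\le1$, then some affordable $\pi$ has $\mathrm{sim}_{\pi_{ij}}(A_i,B_j)\ge q_1$ for all $i,j$.*
2. *If an affordable $\pi$ has $\mathrm{sim}_{\pi_{ij}}(A_i,B_j)>q_2$ for all $i,j$, then $\mathrm{avg}(A,B)\le\gamma(1+10\epsilon)$.*

*Proof.* For part 1, Lemma 5 gives $\mathrm{avg}(\tilde A,\tilde B)\le1+5\epsilon\le4$. Both samples have diameter at most $2R$, so every distance between them is at most $r^*$. By (1), $\mathrm{sim}_{r^*}(A_i,B_j)\ge q_1$ for all $i,j$. We may therefore let $\pi_{ij}$ be the least $r\in\mathcal R$ with $\mathrm{sim}_r(A_i,B_j)\ge q_1$.

Take a regular pair $(a,b)\in A_i\times B_j$, and let $r$ be the least radius in $\mathcal R$ with $r\ge d(a,b)$. By (1) and regularity, $\mathrm{sim}_r(A_i,B_j)\ge p_1-2\tau=q_1$. Hence $\pi_{ij}\le r\le d(a,b)+\epsilon$. For the remaining pairs we use $\pi_{ij}\le r^*$. Averaging gives
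$$\sum_{i,j}w_i(A)w_j(B)\pi_{ij}\le\mathrm{avg}(\tilde A,\tilde B)+\epsilon+\zeta r^*.$$
Since $\zeta r^*=\epsilon/2$ and $\mathrm{est}(A,B)\le1+5\epsilon$, the pattern is affordable.

For part 2, a regular pair $(a,b)\in A_i\times B_j$ has $\mathrm{sim}_{\pi_{ij}}(a,b)>p_2+\tau$. So $d(a,b)\le\gamma\pi_{ij}$ by (1). At least one regular pair exists, so every distance between the samples is at most $\gamma r^*+4R\le2\gamma r^*$. Therefore
$$\mathrm{est}(A,B)\le\gamma\sum_{i,j}w_i(A)w_j(B)\pi_{ij}+2\gamma r^*\zeta+t(A)+t(B)\le\gamma(1+8\epsilon).$$
Lemma 5 completes the proof. □

**Searching for Many Collisions at Once** A pattern imposes $k^2$ conditions, and a bad candidate may fail only one of them. Concatenating hashes for all the conditions would give exponent about $k^2\rho$. The next lemma avoids this factor.

Fix a constant $s$. A *record* is a tuple $X=(X_1,\dots,X_s)$ of bags. It *matches* a query record $Q$ if $\mathrm{sim}(Q_e,X_e)\ge q_1$ for every $e$. It is *acceptable* for $Q$ if $\mathrm{sim}(Q_e,X_e)>q_2$ for every $e$.

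**Lemma 10.** *For constants $s$, $0<q_2<q_1<1$ and $\xi>0$, there is a data structure for records with the following guarantees. They hold with high probability over any adaptively chosen sequence of $O(n)$ insertions, deletions and queries.*

- *A query returns an acceptable stored record or nothing. It returns nothing only if no stored record matches it.*
- *The total time is $O(n^{1+\ln q_1/\ln q_2+\xi})$.*

The proof is in Section B of the Supplementary Material. It decomposes the records into sets in which, for any query, almost all records have nearly the same $s$ similarities. In such a set, either almost all records are acceptable, or almost all nearly fail the *same* condition. In the first case we sample a record. In the second we hash on that one condition.

**Formal Algorithm** The *type* of a core $B$ is $\omega=(t(B),w_1(B),\dots,w_k(B))$. Affordability depends on $B$ only through its type. There are $O((m+1)^k)$ types with $t(B)\le4$, and constantly many patterns. For each such type $\omega$ and each pattern $\pi$, we keep a structure $\mathcal D_{\omega,\pi}$ from Lemma 10, with $s=k^2$ and $\xi=\epsilon/3$.

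**Algorithm 2 (Cluster Index).**

- Insert$(B)$: If $t(B)>4$, do nothing. Otherwise let $\omega$ be the type of $B$. For every $\pi$, insert the record $(h_{\pi_{ij}}(B_j))_{i,j}$, labeled by $B$, into $\mathcal D_{\omega,\pi}$.
- Delete$(B)$: Remove the records labeled by $B$.
- Find$(A)$: For every $\omega$ and every $\pi$ affordable for $A$ and $\omega$, query $\mathcal D_{\omega,\pi}$ with $(h_{\pi_{ij}}(A_i))_{i,j}$. Return the label of any record found.

**Theorem 11.** *Suppose $S$ has LSH with factor $\gamma$ and exponent $\rho$. For every constant $\epsilon>0$, there is an algorithm with the following guarantees, with high probability.*

- *It builds the full hierarchy, with ratio $\gamma+\epsilon$ for average linkage.*
- *It runs in time $O\big((n^{1+\rho+\epsilon}+H(n)\log n)\log\Delta\big)$ and evaluates $O(n\log^2n\log\Delta)$ distances.*

*Proof.* Run Algorithm 1 with Algorithm 2 as its index. With high probability, (1) and the conclusions of Lemmas 5 and 10 hold in every phase and for every structure.

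If Find$(A)$ returns $B$, then part 2 of Lemma 9 gives $\mathrm{avg}(A,B)\le\gamma(1+10\epsilon)$. Conversely, suppose a stored $B$ has $\mathrm{avg}(A,B)\le1$. Then $t(B)\le1+5\epsilon\le4$, so its records were inserted. By part 1 of Lemma 9, one of them matches a query made by Find$(A)$, and so a core is returned. The index therefore has ratio $\gamma(1+10\epsilon)$. By Lemma 4, the clustering has ratio $\gamma(1+O(\epsilon))$ with an absolute hidden constant.

In one phase, drawing the hash functions takes time $O(H(n)\log n)$. The sketches take time $O(n\log^2n)$, and they are the only step that evaluates distances. Renaming hash values and computing the partitions take time $\tilde O(n)$. There are polylogarithmically many structures $\mathcal D_{\omega,\pi}$. Each receives $O(n)$ operations and so takes time $O(n^{1+\rho+2\epsilon/3})$. Sum over the $O(\log\Delta)$ phases and rescale $\epsilon$. □

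## 5 Lower Bounds

The usual closest pair argument shows that the ratio in Theorem 11 is optimal.

**Proposition 12.** *An algorithm that has ratio $c<\gamma$ with probability $2/3$, on every metric with LSH of factor $\gamma$, must evaluate $\Omega(n^2)$ distances.*

*Proof.* Let a uniformly random pair have distance $1$, and let all other distances be $\gamma$. Use a constant hash function for $r\ge1$ and the identity for $r<1$. These functions are sensitive for any $p_1,p_2$, and they do not depend on the pair. The first merge must join this pair. With $T$ distance evaluations, that happens with probability at most $(T+1)/\binom n2$. □

We next show that Theorem 11 has no black-box analogue. In the *black-box model*, an algorithm may evaluate a distance, or make a query as in Definition 2 with any $q$, $P$ and $r$, each at unit cost. It must succeed for every legal way of answering.

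**Theorem 13.** *Let $\gamma\ge1$, and let $n$ be a sufficiently large multiple of $b=2/\epsilon$. A black-box algorithm that has ratio $c=\gamma+1-\epsilon$ with probability $2/3$ has cost $\Omega(\epsilon^4n^2)$, with an absolute hidden constant.*

*Proof.* Divide the points into $g=n/b$ groups of size $b$, with distance $1$ inside each group. Independently for each pair of groups, choose one uniformly random *portal* in each of the two. For $x,y$ in these two groups, set
$$d(x,y)=2\gamma+\mathbf 1[x\text{ is not the portal}]+\mathbf 1[y\text{ is not the portal}].$$
This is the *null instance*. The *planted instance* also picks a uniformly random pair of groups and sets all distances between them to $2$.

Both are metrics. Two points of one group have distances to an outside point that are at least $2$ and differ by at most $1$. In a triangle meeting three groups, each side is at most $2\gamma+2$, and any two sides sum to at least $2\gamma+2$.

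In the planted instance, the first merge between different groups must involve the planted pair. To see this, suppose it involves another pair of groups.

- If some group is not yet a single cluster, the current minimum is $1$, and the merge costs at least $2\gamma>c$.
- Otherwise the minimum is $2$, and the merge costs $2\gamma+2-2/b>2c$.

We answer a query $(q,P,r)$ with $P$ nonempty by choosing a candidate. If $P$ meets the group of $q$, take the first such point in a fixed order. Otherwise scan $P$ in that order and take the first point within $2\gamma$ of $q$. If there is none, take the first nearest point. The candidate's distance is at most $\gamma$ times the distance from $q$ to $P$. So it is legal to return the candidate exactly when it lies within $\gamma r$.

Say that a pair of groups is *opened* when a distance between them is first read, by the algorithm or by a scan. In the null instance, the portals of an unopened pair are uniform given the past. Each pair opened during a scan therefore ends that scan with conditional probability $1/b^2$. A run stopped at cost $T$ thus opens at most $Tb^2$ pairs in expectation.

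Run the algorithm on both instances with the same portals and coins. The runs coincide unless the null run opens the planted pair. Success therefore requires that the null run either opens this pair or uses it in its first merge between groups. The planted pair is independent of the null run, so success has probability at most $(Tb^2+1)/\binom g2$. Hence $T=\Omega(n^2/b^4)$. □

## 6 Conclusion

In any metric with LSH, average linkage can be approximated with the ratio and exponent that the hash family gives for single linkage, up to an arbitrarily small constant in each. Black-box near neighbor queries cannot achieve this.

The constants in Theorem 11 are very large, since $k$ is exponential in a power of $1/\epsilon$. Those in Theorem 6 are polynomial in $1/\epsilon$. It remains open whether ratio $\gamma+\epsilon$ is possible at the same exponent with polynomial dependence on $1/\epsilon$, and where between $\gamma+1$ and $\gamma+4$ the best black-box ratio lies.

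## References

[1] Abboud, A., Cohen-Addad, V., & Houdrouge, H. 2019. Subquadratic high-dimensional hierarchical clustering. *NeurIPS*.

[2] Andoni, A., Paez, M., Singal, K., & Zhang, T. 2026. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934.

[3] Andoni, A., & Razenshteyn, I. 2015. Optimal data-dependent hashing for approximate near neighbors. *STOC*.

[4] Bateni, M., Dhulipala, L., Fletcher, W., Gowda, K. N., Hershkowitz, D. E., Jayaram, R., & Łącki, J. 2024. Efficient centroid-linkage clustering. *NeurIPS*.

[5] Bentley, J. L., & Saxe, J. B. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, **1**(4).

[6] Frieze, A., & Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica*, **19**(2).

[7] Indyk, P. 2002. Approximate nearest neighbor algorithms for Fréchet distance via product metrics. *SoCG*.

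[8] Indyk, P., & Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*.

[9] Kaplan, H., & Tenenbaum, J. 2020. Locality sensitive hashing for set-queries, motivated by group recommendations. arXiv:2004.07286.

[10] Lavastida, T., Lu, K., Moseley, B., & Wang, Y. 2021. Scaling average-linkage via sparse cluster embeddings. *ACML*.

[11] Moseley, B., Vassilvitskii, S., & Wang, Y. 2021. Hierarchical clustering in general metric spaces using approximate nearest neighbors. *AISTATS*.

# Supplementary Material

## A Proofs for Section 3

*Proof of Lemma 4.* Fix a phase. We show by induction that each of its merges costs at most $(c+\epsilon)\delta\le2c\delta$.

A cluster $C$ with core $K$ arises from a chain $K=C_0\subset\dots\subset C_j=C$ of merges $C_i=C_{i-1}\cup B_i$ in this phase, with $\sum_i|B_i|\le\eta|K|$. For any multiset $Y$, the triangle inequality and the induction hypothesis give
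$$|\mathrm{avg}(C_i,Y)-\mathrm{avg}(C_{i-1},Y)|=\frac{|B_i|}{|C_i|}\,|\mathrm{avg}(B_i,Y)-\mathrm{avg}(C_{i-1},Y)|\le\frac{|B_i|}{|K|}\,2c\delta.$$
Summing over $i$ gives $|\mathrm{avg}(C,Y)-\mathrm{avg}(K,Y)|\le2c\eta\delta=\epsilon\delta/2$. So any two current clusters satisfy
$$|\mathrm{avg}(A,B)-\mathrm{avg}(K(A),K(B))|\le\epsilon\delta.\tag{2}$$
The next merge therefore costs at most $(c+\epsilon)\delta$, which completes the induction.

When the phase ends, the core of every cluster is stored. Of any two such cores, the later one was inserted after Find returned nothing while the earlier one was present. By (2), all average distances between clusters now exceed $(1-\epsilon)\delta$. In particular, one cluster remains once $(1-\epsilon)\delta\ge\Delta$.

It also follows that throughout the phase with scale $\delta$, the minimum is at least $(1-\epsilon)\delta/(1+\epsilon)$. For the first phase this holds because all distances are at least $1$. This proves the ratio.

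Fewer than $2n$ clusters enter the queue in a phase, which bounds the numbers of operations and cores. Finally, fix a point and follow the cluster containing it. The size of its core never decreases, and it grows by a factor of at least $1+\eta$ whenever a merge creates a new core. So the point belongs to $O(\log n)$ of the cores created in the phase. □

*Proof of Lemma 5.* Consider the creation of a core $K$, conditioned on the past. By Markov's inequality, with high probability its center satisfies
$$\sigma(K):=\mathrm{avg}(z,K)\le2\,\mathrm{avg}(K,K).$$
For fixed $y\in S$, the values $d(x,y)$ with $x\in\hat K$ lie in an interval of length $2R$. Take $m=\Theta(R^2\epsilon^{-2}\log n)$. By Hoeffding's inequality, with high probability $|\mathrm{avg}(\tilde K,y)-\mathrm{avg}(\hat K,y)|\le\epsilon$ for all $y\in S$.

Assume both events for every core. Averaging over $y$, once for each core, shows that every pair of cores satisfies
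$$|\mathrm{avg}(\tilde A,\tilde B)-\mathrm{avg}(\hat A,\hat B)|\le2\epsilon.\tag{3}$$

For an outlier $x$ and any $y$, we have $d(x,y)\le d(z,y)+d(x,z)\le d(x,y)+2d(z,y)$. At most a $\sigma(K)/R$ fraction of $K$ consists of outliers. Also $\mathrm{avg}(z,Y)\le\sigma(K)+\mathrm{avg}(K,Y)$ for every multiset $Y$. Therefore
$$0\le\mathrm{avg}(\hat K,Y)+t_0(K)-\mathrm{avg}(K,Y)\le\frac{2\sigma(K)}R\big(\sigma(K)+\mathrm{avg}(K,Y)\big).\tag{4}$$

Apply (4) to $(K,Y)=(A,B)$ and to $(K,Y)=(B,\hat A)$. The two middle expressions sum to
$$\mathrm{avg}(\hat A,\hat B)+t_0(A)+t_0(B)-\mathrm{avg}(A,B).$$
This sum is nonnegative, which with (3) gives part 1.

If $\mathrm{avg}(A,B)\le1$, then $\sigma(A),\sigma(B)\le4$. The first middle expression is then at most $40/R$. Hence $\mathrm{avg}(\hat A,B)\le2$, and the second is at most $48/R$. The sum is at most $88/R\le\epsilon$. Sampling and rounding add at most $2\epsilon$ each, which gives part 2. □

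## B Proof of Lemma 10

We first describe a structure that is built on at most $N=\Theta(n)$ records and supports deletions and queries. Insertions are added at the end.

**Parameters** Choose a constant $\kappa>0$ so that $q=q_2+2\kappa<q_1$ and
$$\rho':=\frac{\ln q_1}{\ln q}\le\frac{\ln q_1}{\ln q_2}+\frac\xi2.$$
Set
$$T=\lceil\sqrt{\ln N}\rceil,\quad \nu=q^T,\quad M=\lceil q_1^{-T}\rceil,\quad D=\Big\lceil\frac{\ln N}{\ln(1/\nu)}\Big\rceil,\quad\theta=\frac{\kappa^2}{2s},\quad\alpha=\theta\nu,$$
and let $G$ be a sufficiently large constant times $\log^3n$. Then $D=O(\sqrt{\log n})$, and
$$\nu^D\le1/N,\qquad M^D\le n^{\rho'+o(1)},\qquad M,\ 1/\alpha,\ (8sG)^D\le n^{o(1)}.\tag{5}$$

Identify a record $X$ with the vector $x=s^{-1/2}(\psi(X_1),\dots,\psi(X_s))$, which has norm at most $1$. For a query $Q$, let $v_e$ equal $s^{1/2}\psi(Q_e)$ in block $e$ and zero elsewhere. Then $\|v_e\|^2\le s$ and $\langle v_e,x\rangle=\mathrm{sim}(Q_e,X_e)$.

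**Removing Dense Caps** The following lemma is a version of the decomposition in [3].

**Lemma 14.** *Let $P$ be a set of records within distance $1$ of a vector $o$ that has polylogarithmically many nonzero entries. With high probability, in time $|P|n^{o(1)}$ we can partition $P$ into a remainder $P_0$ and at most $4/\alpha$ nonempty caps $P_i$ with centers $o_i$, such that:*

1. *$\|y-o_i\|^2\le\|y-o\|^2-\theta^2$ for every $y$ in a cap $P_i$.*
2. *For every $v$ with $\|v\|^2\le s$, at most $\nu|P|$ records $x\in P_0$ have $\langle v,x-o\rangle\ge\kappa$.*

*Proof.* Go through the records once, skipping those already removed. At record $x$, let $Z_x$ be the set of remaining $y$ with $\langle x-o,y-o\rangle\ge\theta$. Estimate $|Z_x|$ to within $\alpha|P|/4$ from $O(\alpha^{-2}\log n)$ fresh samples of $P$. If the estimate is at least $\alpha|P|/2$, find $Z_x$ by a scan and remove it as a cap with center $o+\theta(x-o)$.

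With high probability all estimates are accurate. Every cap then has at least $\alpha|P|/4$ records, which bounds the number of caps and the time. For $y\in Z_x$,
$$\|y-o-\theta(x-o)\|^2\le\|y-o\|^2-2\theta^2+\theta^2,$$
which is part 1.

At the end, each $x\in P_0$ has $\langle x-o,y-o\rangle\ge\theta$ for at most $\alpha|P|$ records $y\in P_0$. Let $Z$ be the set counted in part 2, and assume it is nonempty. Let $\mu$ be the mean of $x-o$ over $Z$. Since $\langle v,\mu\rangle\ge\kappa$,
$$2\theta=\frac{\kappa^2}s\le\|\mu\|^2=\mathbb E_{x,y\in Z}\langle x-o,y-o\rangle\le\theta+\frac{\alpha|P|}{|Z|}.$$
So $|Z|\le\alpha|P|/\theta=\nu|P|$. □

**Hash Tables** A *table for coordinate $e$* is given by $T$ independent uniform triples $(\ell,u,u')\in[L]\times[m!]\times[m!]$. Number the strings of each bag from $0$. For each triple, a stored record $X$ reads position $\ell$ of string number $u\bmod|X_e|$ in $X_e$. These $T$ letters are its key, and records with equal keys form a bucket. A query forms its key from $Q_e$ in the same way, using $u'$ in place of $u$. The two keys agree with probability exactly $\mathrm{sim}(Q_e,X_e)^T$.

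**The Tree** Each node has a nonempty set $P$ of records, a center $o$ and a level. The root has all the records, center $0$ and level $0$. Sizes of nodes and buckets always refer to the time of their creation. A record is *live* until it is deleted.

A node of level $D$ is a leaf. Any other node applies Lemma 14 and creates two kinds of children, using fresh randomness.

- Each cap $P_i$ becomes a child with center $o_i$, at the same level.
- For each $e\in[s]$, the node hashes $P_0$ into $G$ groups of $M$ independent tables for coordinate $e$. Each nonempty bucket becomes a child with center $o$, at the next level.

A deletion is passed to every node containing the record. Each internal node keeps the live records of $P_0$ in an array. As soon as their number is at most $2s\nu|P|$, possibly at creation, the node *retires* its tables and their subtrees. It replaces them by one newly built child, with center $o$ and at the next level, holding the live records of $P_0$ if there are any. A node retires at most once.

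By part 1 of Lemma 14, all records of a node are within distance $1$ of its center, and a path from the root has at most $J=\lfloor\theta^{-2}\rfloor$ cap edges. Each center is thus a combination of at most $J$ record vectors. So the hypotheses of Lemma 14 hold at every node.

**Queries** At a leaf, a query tests all live records. At an internal node, it recurses into all cap children, and then handles $P_0$ by the first rule that applies.

- (a) If the node has retired its tables, recurse into the replacement child, if there is one.
- (b) If $\langle v_e,o\rangle\ge q_2+\kappa$ for all $e$, test $\Theta(\log n)$ fresh random live records of $P_0$.
- (c) Otherwise take the least $e$ with $\langle v_e,o\rangle<q_2+\kappa$. Call a group of tables for $e$ *light* if the query's $M$ buckets in it have total size at most $8M\nu|P|$. Recurse into the query's buckets in all light groups.

The query returns the first tested record that is acceptable.

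**Correctness** Suppose a live record $X$ matches $Q$ and belongs to a visited node. We show that the query either finds an acceptable record at this node or visits a child containing $X$. The claim then follows by descending from the root. This is immediate at a leaf, when $X$ lies in a cap, and under rule (a). So assume $X\in P_0$ and that rule (b) or (c) applies.

Under rule (b), a record $x$ that is not acceptable has $\langle-v_e,x-o\rangle\ge\kappa$ for some $e$. By Lemma 14, $P_0$ has at most $s\nu|P|$ such records. More than $2s\nu|P|$ records of $P_0$ are live, so sampling finds an acceptable one with high probability.

Under rule (c), first fix $Q$ and $X$ before the node's tables are drawn. By Lemma 14, all but $\nu|P|$ records of $P_0$ have similarity below $q$ to $Q$ in coordinate $e$. The query's bucket in one table therefore has expected size at most $\nu|P|+q^T|P|=2\nu|P|$. By Markov's inequality, a group is light with probability at least $3/4$.

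The record $X$ misses all $M$ buckets of the query with probability at most $(1-q_1^T)^M\le\exp(-1)$. So with probability more than $1/3$, a given group is light and leads to $X$. All $G$ groups fail with probability at most $(2/3)^G$.

There are at most $(m\,n^{Lm})^s=\exp(O(\log^3n))$ possible queries. By a union bound, with high probability the node's tables work for *every* query falling under rule (c) and every matching $X\in P_0$. This event does not involve later operations, so it covers adaptive queries and deletions. A last union bound covers the polynomially many nodes and sampling steps.

**Query Time** The work at an internal node is $n^{o(1)}$. Classify the visited nodes by the word that records which edges on their root path are cap edges and which raise the level. There are at most $2^{D+J+1}=n^{o(1)}$ such words.

Appending a cap edge to a word multiplies the number of visited nodes by at most $4/\alpha$, and does not increase their total size. Appending a level edge multiplies their number by at most $GM$. It multiplies their total size by at most $\max(8GM\nu,2s\nu)\le8sGM\nu$.

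By (5), each word accounts for at most
$$(4/\alpha)^J(GM)^D\le n^{\rho'+o(1)}$$
visited nodes. A word ending at leaves has exactly $D$ level edges, so these leaves have total size at most
$$N(8sGM\nu)^D\le(8sGM)^D\le n^{\rho'+o(1)}.$$
A query therefore takes time $n^{\rho'+o(1)}$.

**Update Time** Over the lifetime of a node, each of its records enters at most $sGM+1$ children. Paths have at most $D+J$ edges. So a record belongs to at most
$$(D+J+1)(sGM+1)^{D+J}\le n^{\rho'+o(1)}$$
nodes ever created. At each of them, construction and deletion cost $n^{o(1)}$ per record.

For insertions we use the logarithmic method [5]. We keep at most one tree of each rank. A new record forms a tree of rank $0$. Two trees of equal rank are replaced by a tree of the next rank, built on their live records with fresh randomness. Each record takes part in $O(\log n)$ trees, and each query searches $O(\log n)$ trees.

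The total time for $O(n)$ operations is $n^{1+\rho'+o(1)}=O(n^{1+\ln q_1/\ln q_2+\xi})$. □
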